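# Boundary Poles of Derivative Estimates with Sign-Changing Kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horng (2004) corrects the boundary bias of the Mack–Müller derivative estimator by inverting a Hankel matrix of truncated kernel moments, without requiring a nonnegative kernel. We ask whether nonnegativity can really be dropped. Let $K$ be a symmetric kernel with finite moments that takes both signs.

If $K$ has finitely many sign changes and $|K|$ on the half-line is determined by its moments, the number of boundary points where the matrix is singular tends to infinity with the degree $p$. The determinacy condition is sharp. If $K$ vanishes outside $[-1,1]$ and almost nowhere inside, this number, counted with multiplicity, grows at least linearly for every sign pattern. With finitely many sign changes we find the exact rate.

For polynomial kernels on $[-1,1]$ with simple interior zeros, and any fixed derivative order, all but $o(p)$ of the singular points are poles of the estimator. Under a bounded design density and nondegenerate noise, its mean integrated square error is then infinite for all large $p$, at every sample size.

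**Key words:** kernel regression estimator, boundary effects, higher-order kernel, Hankel determinant, moment problem, mean integrated square error.

## 1. Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where $X$ has a known density $f$ on an interval with endpoints $-\infty<a<b\le\infty$. Put $m(x)=E[Y\mid X=x]$. Mack and Müller (1989) estimate $m^{(d)}$ by smoothing the ratios $Y_i/f(X_i)$, and Horng (2004) gives a boundary-corrected version of degree $p\ge d$. At a point $x=a+\eta h$ whose window does not reach $b$, it is

$$
\tilde m^{(d)}_{p+1}(x;h)=\frac{d!}{nh^{d+1}}\sum_{i=1}^n e_d'A_p(\eta)^{-1}(1,U_i,\dots,U_i^p)'\,K(U_i)\frac{Y_i}{f(X_i)}. \tag{1.1}
$$

Here $U_i=(X_i-x)/h$, the vectors $e_0,\dots,e_p$ are the coordinate vectors, and

$$
A_p(\eta)=\left[\int_{-\eta}^{\infty}u^{j+k}K(u)\,du\right]_{j,k=0}^{p}. \tag{1.2}
$$

A distinctive feature of Horng's paper is that $K$ need not be a density. Its Corollary 3 asserts the interior orders of bias and variance up to the boundary, with only decay conditions on $K$. This requires $A_p(\eta)$ to be invertible for every $\eta$. Invertibility is automatic when $K\ge0$. We ask whether a kernel taking both signs can have it.

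The matrix (1.2) also appears in boundary kernels and in the asymptotics of local polynomial regression; see, for example, Gasser and Müller (1979), Jones (1993), Ruppert and Wand (1994) and Fan and Gijbels (1996). Sidorenko and Riedel (1993) characterize the estimators that arise from nonnegative weights. For signed weights, the closest result we know is Proposition 22 of Young, Shah and Samworth (2026). For each $p$ it constructs a kernel of order $p+1$ whose untruncated moment matrix is invertible. Yafaev (2013) studies the negative spectrum of a fixed Hankel operator. Seifert and Gasser (1996) find infinite variance caused by sparse random designs, which is a different mechanism, since (1.2) is not random. We know of no earlier result on the number of zeros of $\det A_p(\eta)$ for general signed kernels.

Our method is to follow the number of negative eigenvalues of $A_p(\eta)$ as $\eta$ moves. Section 2 states the results, Section 3 proves them, and Section 4 concludes.

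## 2. Asymptotic results

We use the following assumptions, of which (A1) is always in force.

**(A1)** $K$ is real, symmetric and not almost everywhere zero, and $\int|u|^j|K(u)|\,du<\infty$ for all $j\ge0$.

**(A2)** $K$ has finitely many sign changes. That is, $\Pi K\ge0$ a.e. for some nonzero real polynomial $\Pi$, whose degree is denoted by $s$.

**(A3)** $K=0$ outside $[-1,1]$, and $K\ne0$ a.e. in $[-1,1]$.

**(A4)** $K$ is bounded, $f$ is positive and bounded, and $\mathrm{Var}(Y\mid X=x)$ is bounded away from zero. Either $b=\infty$, or $K=0$ outside $[-1,1]$ and $2h\le b-a$.

We say that $K$ *changes sign* if both $\{K>0\}$ and $\{K<0\}$ have positive measure. By symmetry it suffices to treat the left boundary.

A point $\eta\ge0$ is *singular* if $\det A_p(\eta)=0$, and its *multiplicity* is $\dim\ker A_p(\eta)$. It is a *pole for the order $d$* if some null vector $q$ has $e_d'q\neq0$. Lemma 3.2 justifies this name. We write $Z_p(I)$ for the number of singular points in $I$, counted with multiplicity, and $\kappa_p(\eta)$ for the number of negative eigenvalues of $A_p(\eta)$. The mean square error (MSE) is taken to be infinite where (1.1) is undefined, and MISE is its integral over $x$.

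A measure is *determinate* if no other positive measure on $\mathbb R$ has the same moments. Let $\nu$ be the measure $|K(u)|\,du$ on $[0,\infty)$.

**Theorem 2.1.** *Assume (A1) and (A2).*

*(i) Suppose that $\nu$ is determinate and $K$ changes sign. Then there are $0<\eta_0<\eta_1$, independent of $p$, such that*

$$
\kappa_p(\eta_0)-\kappa_p(\eta_1)\to\infty\qquad(p\to\infty). \tag{2.1}
$$

*The number of distinct singular points in $[\eta_0,\eta_1]$ tends to infinity. If $K=0$ outside $[-1,1]$, one may take $\eta_1<1$.*

*(ii) Suppose that $\nu$ is indeterminate. Then there is a kernel $\tilde K$ with $|\tilde K|=|K|$ that satisfies (A1) and (A2), changes sign, and has positive definite matrices (1.2) for all $p$ and all $\eta\ge0$.*

**Remark 1:** The measure $\nu$ is determinate if $\int e^{c\sqrt u}\,d\nu<\infty$ for some $c>0$. This follows from Carleman's criterion on the half-line, because determinacy on the half-line and on the line coincide for measures without an atom at zero (Chihara, 1968). Thus (i) applies to compactly supported and Gaussian-based kernels with finitely many sign changes. For $|K(u)|=\exp(-|u|^\gamma)$, the measure $\nu$ is determinate exactly when $\gamma\ge1/2$.

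Next we count the singular points under (A3). For $0\le\eta\le1$ define the arcsine probability

$$
F(\eta)=\frac1\pi\int_{-\eta}^1\frac{\mathbf 1\{K(u)<0\}}{\sqrt{(u+\eta)(1-u)}}\,du. \tag{2.2}
$$

This function is continuous. Let $V\in[0,\infty]$ be its total variation on $[0,1]$.

**Theorem 2.2.** *Assume (A1) and (A3). Then $V>0$ if and only if $K$ changes sign, and*

$$
\liminf_{p\to\infty}Z_p([0,1])/p\ge V. \tag{2.3}
$$

*If (A2) also holds, then $V<\infty$, and for every closed interval $I\subset[0,1]$ the ratio $Z_p(I)/p$ converges to the total variation of $F$ on $I$.*

These theorems have two consequences.

**Corollary 1.** *Assume (A1) and either (A3), or (A2) with $\nu$ determinate. There are infinitely many degrees $p$ without a singular point if and only if $K$ does not change sign.*

**Corollary 2.** *Assume (A4) and the hypotheses of Theorem 2.1(i). For every large $p$, at least $(p+2-s)/2$ of the orders $d\in\{0,\dots,p\}$ have infinite MISE, for every $n$ and every $h$ allowed by (A4).*

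For a prescribed $d$, a zero of the determinant might cancel against the numerator in Cramer's rule. The last theorem shows that this is rare for the usual higher-order polynomial kernels, such as those of Gasser, Müller and Mammitzsch (1985).

**Theorem 2.3.** *Assume (A1) and (A3). Suppose that $K$ changes sign and agrees on $[-1,1]$ with a polynomial whose zeros in $(-1,1)$ are simple. Then*

$$
Z_p([0,1])=Vp+O(1). \tag{2.4}
$$

*For each fixed $d\ge0$, all but $o(p)$ of these singular points have multiplicity one and are poles for the order $d$. Hence there is $p_0=p_0(K,d)$ such that, under (A4), the MISE of $\tilde m^{(d)}_{p+1}$ is infinite for all $p\ge p_0$ and all $n$.*

**Remark 2:** Suppose that (A3) holds and the only sign changes are at $\pm c$. Then $F$ is monotone on $[0,c]$ and on $[c,1]$, and

$$
V=\frac2\pi\left(\arccos\sqrt c+\arccos c-2\arccos\sqrt{\frac{2c}{1+c}}\right).
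$$

The fourth-order kernel $K(u)=\frac{15}{32}(1-u^2)(3-7u^2)$ has $c=\sqrt{3/7}$. It therefore produces about $0.341p$ poles at each boundary.

This kernel already fails at $p=3$. Its moments on $[0,1]$ are $\frac{15}{4}\cdot\frac{2-j}{(j+1)(j+3)(j+5)}$. Gaussian elimination on $\frac4{15}A_3(0)$ gives the pivots $2/15$, $-5/1536$, $1/504$ and approximately $1.29\times10^{-5}$. Thus $\det A_3(0)<0$, while $\det A_3(1)=21^{-3}>0$.

**Remark 3:** The restriction to large $p$ cannot be removed. For fixed $p$, take a kernel that is positive on $(-1,1)$ and zero outside. Reversing its sign on a short enough symmetric pair of intervals leaves every $A_p(\eta)$ positive definite.

## 3. Proofs

Let $\mathcal P_p$ be the space of real polynomials of degree at most $p$, identified with their coefficient vectors. Then $A_p(\eta)$ is the matrix of the form

$$
B_\eta(q,r)=\int_{-\eta}^\infty qrK\,du.
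$$

The *index* of a form is the largest dimension of a subspace on which it is negative definite. The index of $B_\eta$ on $\mathcal P_p$ is $\kappa_p(\eta)$.

For a positive measure $\mu$ with infinite support and finite moments, let $P_j$ be its orthonormal polynomials and let $k_p(x,z)=\sum_{j\le p}P_j(x)P_j(\bar z)$. Recall that $k_p(z,z)$ is the maximum of $|r(z)|^2/\int|r|^2d\mu$ over complex polynomials of degree at most $p$. We use two classical facts (Akhiezer, 1965, Chapter 2).

**(M1)** If $\mu$ is determinate, the polynomials are dense in $L^2(\mu)$, and $k_p(z,z)\to\infty$ at every $z\in\mathbb C$ that is not an atom of $\mu$.

**(M2)** If $\mu$ is indeterminate, $\sup_pk_p(z,z)$ is bounded on compact subsets of $\mathbb C$.

We first prove six lemmas.

**Lemma 3.1.** *Let $I=[\eta_0,\eta_1]\subset[0,\infty)$ and $\Delta=|\kappa_p(\eta_0)-\kappa_p(\eta_1)|$.*

*(a) $Z_p(I)\ge\Delta$.*

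*(b) If $K>0$ a.e. on $-I$, or $K<0$ a.e. on $-I$, then $\kappa_p$ is monotone on $I$, and $Z_p(I)$ is at most $\Delta$ plus the multiplicities at the two endpoints.*

*(c) Under (A2), every nonzero null polynomial of $B_\eta$ has at least $p+1-s$ distinct real zeros, and every multiplicity is at most $s$.*

**Proof:** The ordered eigenvalues are continuous in $\eta$, which gives (a). In (b), the increments of $A_p$ on $I$ are definite matrices. Each ordered eigenvalue is therefore strictly monotone and vanishes at most once.

For (c), suppose that a nonzero null polynomial $q$ has at most $p-s$ sign changes, at points $u_j$. Take $r=\Pi\cdot\prod_j(u-u_j)\in\mathcal P_p$. Then $qrK$ has one sign and is not a.e. zero on $[0,\infty)$, contradicting $B_\eta(q,r)=0$. In particular the null space meets $\mathcal P_{p-s}$ only in zero, so its dimension is at most $s$. ∎

**Lemma 3.2.** *Assume (A4). Let $\eta_*$ be a pole for the order $d$, with $\eta_*$ and $\eta$ restricted to $[0,1]$ if $b<\infty$. There is $c>0$ such that, for $\eta$ near $\eta_*$,*

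$$
\mathrm{MSE}\left[\tilde m^{(d)}_{p+1}(a+\eta h;h)\right]\ge\frac{c}{nh^{2d+1}(\eta-\eta_*)^2}.
$$

*In particular the MISE is infinite.*

**Proof:** Let $\eta$ be nonsingular and put $y=A_p(\eta)^{-1}e_d$. For a null vector $q$ of $A_p(\eta_*)$ with $q'e_d\ne0$ we have

$$
q'e_d=q'\{A_p(\eta)-A_p(\eta_*)\}y.
$$

Since $A_p$ is locally Lipschitz, $|y|\ge c_1/|\eta-\eta_*|$. The MSE is at least the expected conditional variance given the design. By (A4), this is at least

$$
\frac{c_2}{nh^{2d+1}}\int_0^\infty y(u)^2K(u)^2\,du\ge\frac{c_3|y|^2}{nh^{2d+1}}.\qquad∎
$$

**Lemma 3.3.** *Let $B$ and $Q\ge0$ be symmetric forms on a finite-dimensional real space. Suppose that $B$ is negative definite on a subspace $\mathcal V$, and that*

$$
B(v,r)^2\le|B(v,v)|\,Q(r,r)\qquad\text{for all }v\in\mathcal V\text{ and all }r.
$$

*Then the index of $B+Q$ is at most the index of $B$ minus $\dim\mathcal V$.*

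**Proof:** Write $r=v+r^\perp$, with $v\in\mathcal V$ and $r^\perp$ orthogonal to $\mathcal V$ under $B$. Since $B(v,r)=B(v,v)$, the hypothesis gives $|B(v,v)|\le Q(r,r)$. Hence

$$
(B+Q)(r,r)\ge B(r^\perp,r^\perp).
$$

So $r\mapsto r^\perp$ maps any negative definite subspace for $B+Q$ injectively onto a negative definite subspace for $B$. The image is orthogonal to $\mathcal V$ under $B$, so its direct sum with $\mathcal V$ is negative definite too. ∎

**Lemma 3.4.** *Let $\nu$ be determinate and $t\le0$. If $0\le w\le C|K|$ on $[t,\infty)$ and $w$ is not a.e. zero, then the measure $\mu=w\,dx$ on $[t,\infty)$ is determinate.*

**Proof:** Put $\|r\|_t^2=\int_t^\infty|r|^2|K|$, and suppose that $\mu$ is indeterminate. By (M2), the polynomials with $\|r\|_t\le1$ are uniformly bounded on compact subsets of $\mathbb C$.

By (M1) for $\nu$, there are polynomials $r_j$ with $r_j(i)=1$ and $\|r_j\|_0\to0$. Then $\|r_j\|_t$ is bounded away from zero, so $g_j=r_j/\|r_j\|_t$ satisfies $\|g_j\|_0\to0$. A subsequence of the $g_j$ converges locally uniformly to an entire function. That function vanishes $\nu$-a.e., and hence identically. Along this subsequence,

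$$
1=\int_t^0|g_j|^2|K|+\|g_j\|_0^2\to0,
$$

a contradiction. ∎

For the next lemma, let $\mu=w\,dx$ be a nonzero determinate measure on $[t,\infty)$, and fix $y_0<t$. Let $x_i>t$ be the zeros of $P_{p+1}$ and $\lambda_i$ the Gauss weights, so that the quadrature is exact in degree $2p+1$. Define

$$
g_z=\frac{k_p(\cdot,z)}{\sqrt{k_p(z,z)}},\qquad
\chi_z(x)=\frac{x-y_0}{x-z},\qquad
\sigma_p=\sum_i\lambda_i\,g_{y_0}(x_i)^2\,\delta_{x_i}.
$$

Then $g_z$ is a unit vector in $L^2(\mu)$, and $\sigma_p$ is a probability measure on the compact space $[t,\infty]$. For $z\notin[t,\infty)$, the Christoffel–Darboux formula gives

$$
k_p(x_i,z)=k_p(x_i,y_0)\frac{P_{p+1}(\bar z)}{P_{p+1}(y_0)}\chi_{\bar z}(x_i). \tag{3.1}
$$

By quadrature it follows that

$$
|\langle g_z,g_{z'}\rangle_\mu|=\frac{|\langle\chi_z,\chi_{z'}\rangle_{\sigma_p}|}{\|\chi_z\|_{\sigma_p}\|\chi_{z'}\|_{\sigma_p}}. \tag{3.2}
$$

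The lemma is in the spirit of Breimesser and Pearson (2000) and Remling (2011), who show that limits of spectral data retain the absolutely continuous spectrum. The identity (3.3) is classical; see de Branges (1968) and compare Carmona (1983).

**Lemma 3.5.** *Let $\sigma$ be the weak limit of a subsequence of the $\sigma_p$. Every Lebesgue density point of $\{w>0\}$ belongs to $\operatorname{supp}\sigma$.*

**Proof:** *Step 1.* For $\operatorname{Im}z>0$ and every polynomial $R$ of degree at most $2p$,

$$
\int R\,d\mu=\frac{\operatorname{Im}z}{\pi}\int_{\mathbb R}\frac{R(x)}{|x-z|^2|g_z(x)|^2}\,dx. \tag{3.3}
$$

To see this, note that $g_z$ has degree $p$. By the Christoffel–Darboux formula, $P_{p+1}/P_p$ takes the same value at each zero of $g_z$ as at $\bar z$. This ratio preserves both half-planes, so all zeros of $g_z$ lie in the open lower half-plane.

Let $\bar g_z$ be the polynomial with conjugate coefficients. For $R=r\bar g_z$ with $\deg r\le p$, both sides of (3.3) equal $r(z)/g_z(z)$. On the left this is the reproducing property, and on the right it is Poisson's formula. By conjugation, (3.3) also holds for $R=rg_z$. These products span all polynomials of degree at most $2p$, because $g_z$ and $\bar g_z$ are coprime.

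*Step 2.* Let $z=c+i\varepsilon$, $W=[c-\varepsilon,c+\varepsilon]$ and $W^+=W\cap\{w>0\}$. For a real polynomial $T$ and $p\ge\deg T$, the Cauchy–Schwarz inequality and (3.3) give

$$
\left(\int_W|T|\sqrt w\,dx\right)^2
\le\int_W\frac{T^2}{|g_z|^2}\,dx\int_W|g_z|^2\,d\mu
\le2\pi\varepsilon\int T^2\,d\mu\int_W|g_z|^2\,d\mu.
$$

Let $p\to\infty$. Then, using (M1), let $T$ tend to $\mathbf 1_{W^+}/\sqrt w$ in $L^2(\mu)$. We obtain

$$
\liminf_p\int_W|g_z|^2\,d\mu\ge\frac{|W^+|}{2\pi\varepsilon}. \tag{3.4}
$$

*Step 3.* Suppose that a density point $x_*$ lies outside $\operatorname{supp}\sigma$. Divide $[x_*-9\varepsilon,x_*+9\varepsilon]$ into nine intervals $W_j$ of length $2\varepsilon$, with corresponding points $z_j$ as in Step 2. For small $\varepsilon$ we have $|W_j^+|\ge\varepsilon$ for every $j$.

As $\varepsilon\to0$, each $\chi_{z_j}$ tends uniformly on $\operatorname{supp}\sigma$ to the nonvanishing function $\chi_{x_*}$. Fix $\varepsilon$ small enough. By (3.2), for large $p$ in the subsequence, each $g_{z_j}$ is within $0.05$ in $L^2(\mu)$ of a unimodular multiple of $g_{z_1}$.

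By (3.4), the norm of $g_{z_j}$ on $W_j$ eventually exceeds $0.39$, since $0.39<(2\pi)^{-1/2}$. Thus $g_{z_1}$ has norm greater than $1/3$ on each of the nine intervals. This contradicts $\|g_{z_1}\|_\mu=1$. ∎

The last lemma is a form of Szegő's distribution theorem; see Grenander and Szegő (1958) and, for integrable symbols, Tyrtyshnikov and Zamarashkin (1998).

**Lemma 3.6.** *Under (A3), for each $\eta\in[0,1]$, we have $\kappa_p(\eta)/p\to F(\eta)$ and $\dim\ker A_p(\eta)=o(p)$.*

**Proof:** Substitute $u=\frac{1-\eta}2+\frac{1+\eta}2\cos\theta$. Then $A_p(\eta)$ is congruent to

$$
T_p(\Phi)=\left[\int_0^\pi\phi_j\phi_k\Phi\,d\theta\right]_{j,k=0}^p,
\qquad \Phi(\theta)=\tfrac{1+\eta}2K(u)\sin\theta\in L^1(0,\pi),
$$

where $\phi_j$ is the orthonormal cosine basis. We claim that the empirical eigenvalue distribution of $T_p(\Phi)$ converges to the law of $\Phi(\theta)$ for uniform $\theta$.

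Suppose first that $\Phi$ is a cosine polynomial of degree $l$. By Gauss–Chebyshev quadrature, $T_p(\Phi)$ differs by rank at most $l$ from a symmetric matrix with eigenvalues $\Phi((i-\frac12)\pi/(p+1))$, $1\le i\le p+1$. This proves the claim in that case.

In general, the trace norm of $T_p(\Phi-\Psi)$ is at most $\frac2\pi(p+1)\|\Phi-\Psi\|_1$. By Lidskii's inequality, the trace norm bounds the sum of the distances between ordered eigenvalues. The claim follows by approximation in $L^1$. By (A3), the limiting law has no atom at zero, and it gives mass $F(\eta)$ to $(-\infty,0)$. ∎

**Proof of Theorem 2.1.** (i) We construct a large negative subspace to which Lemma 3.3 applies.

Choose a density point $u_*<0$ of $\{K>0\}$ with $\Pi(u_*)>0$. Choose

$$
t_1<u_*<y_1<y_0<t_0<0
$$

with $\Pi>0$ on $[t_1,t_0]$, and with $t_1>-1$ if $K=0$ outside $[-1,1]$. Then $K\ge0$ a.e. on $[t_1,t_0]$, and $E=[t_1,y_1]\cap\{K>0\}$ has positive measure. Put

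$$
\eta_j=-t_j,\qquad B=B_{\eta_0},\qquad Q=B_{\eta_1}-B_{\eta_0}\ge0.
$$

The function $\rho(x)=\Pi(x)/(x-y_0)^s$ is continuous on $[t_0,\infty]$. By Lemma 3.4, the positive measure $\mu=\rho K\,dx$ on $[t_0,\infty)$ is determinate. We use the notation of Lemma 3.5 for this $\mu$ and $y_0$. By compactness, it suffices to prove (2.1) along each subsequence on which $\sigma_p$ converges to some $\sigma$.

For bounded measurable real $\gamma$ on $E$, define

$$
G_\gamma(x)=\int_E\gamma(y)\chi_y(x)K(y)\,dy.
$$

These functions are dense in $C[t_0,\infty]$. Indeed, suppose that a signed measure $\omega$ annihilates them all. Then the analytic function $y\mapsto\int\chi_y\,d\omega$ vanishes a.e. on $E$, and hence for all $y<t_0$. Expansion at $y_0$ gives $\int(x-y_0)^{-j}d\omega=0$ for all $j\ge0$. The Weierstrass theorem now gives $\omega=0$.

Fix an integer $M>s$. Since $K<0$ on a subset of $(0,\infty)$ of positive measure, Lemma 3.5 shows that $\operatorname{supp}\sigma$ has infinitely many points in $\{\rho<0\}$. Take $M$ continuous functions with disjoint supports in $\{\rho<0\}$, each nonzero in $L^2(\sigma)$. Approximate them closely by $G_{\gamma_1},\dots,G_{\gamma_M}$, so that the matrix $[\int\rho G_{\gamma_j}G_{\gamma_k}d\sigma]$ is negative definite. By weak convergence there is $\delta>0$ such that, for all large $p$ in the subsequence,

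$$
\int\rho\,G_\gamma^2\,d\sigma_p\le-\delta|c|^2
\qquad\text{whenever }\gamma=\sum_{j=1}^Mc_j\gamma_j. \tag{3.5}
$$

For $y\in E$ put

$$
\tau_p(y)=\sqrt{k_p(y_0,y_0)}\,\frac{P_{p+1}(y)}{P_{p+1}(y_0)}\ge\sqrt{k_p(y_0,y_0)}.
$$

The inequality holds because $y<y_0$ and all zeros of $P_{p+1}$ exceed $y_0$. Define

$$
r_\gamma=\int_E\frac{\gamma(y)K(y)}{\tau_p(y)}\,k_p(\cdot,y)\,dy\in\mathcal P_p.
$$

By (3.1), $r_\gamma(x_i)=g_{y_0}(x_i)G_\gamma(x_i)$.

Restrict $c$ by the $s$ linear conditions that $(x-y_0)^s$ divide $r_\gamma$. Then $v=\rho r_\gamma$ belongs to $\mathcal P_p$. Quadrature and (3.5) give

$$
B(v,v)=\int v\,r_\gamma\,d\mu=\int\rho\,G_\gamma^2\,d\sigma_p\le-\delta|c|^2.
$$

These $v$ therefore form a negative definite subspace $\mathcal V$ of dimension at least $M-s$. For $r\in\mathcal P_p$, the reproducing property gives

$$
B(v,r)=\int r_\gamma\,r\,d\mu=\int_E\frac{\gamma\,r\,K}{\tau_p}\,dy.
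$$

Hence

$$
B(v,r)^2\le\frac{C|c|^2}{k_p(y_0,y_0)}\,Q(r,r),
$$

with $C$ independent of $p$. By (M1), $k_p(y_0,y_0)\to\infty$. Lemma 3.3 therefore gives $\kappa_p(\eta_0)-\kappa_p(\eta_1)\ge M-s$ for large $p$ in the subsequence. Since $M$ is arbitrary, (2.1) follows. Parts (a) and (c) of Lemma 3.1 give the statement about distinct singular points.

(ii) Choose $L$ with $\nu([0,L])>0$. By (M2), there is $C$ such that

$$
\sup_{[-L,L]}q^2\le C\int q^2\,d\nu
$$

for every real polynomial $q$. Choose an interval $I\subset(0,L)$ with $0<\nu(I)<\min\{1/(4C),\nu([0,\infty))\}$. Let $\tilde K=-|K|$ on $I\cup(-I)$ and $\tilde K=|K|$ elsewhere. This kernel changes sign and satisfies (A1) and (A2). For every $\eta\ge0$ and $q\ne0$,

$$
\int_{-\eta}^\infty q^2\tilde K\ge\{1-4C\nu(I)\}\int q^2\,d\nu>0.\qquad∎
$$

**Proof of Theorem 2.2.** Apply Lemma 3.1(a) to each interval of a fixed partition of $[0,1]$. By Lemma 3.6, double counting at the partition points costs $o(p)$, and the differences of $\kappa_p/p$ converge to those of $F$. Taking the supremum over partitions gives (2.3).

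Under (A2), split $[0,1]$ at the zeros of $\Pi(-\eta)$. Lemma 3.1(b) applies on each of the finitely many pieces. So $F$ is monotone on each piece, and on each closed subinterval $Z_p/p$ converges to the absolute increment of $F$. Summing proves the last assertion.

If $K$ does not change sign, $F$ is constant. Conversely, suppose that $F\equiv c$, and put

$$
g(u)=\frac{\mathbf 1\{K(u)<0\}-c}{\sqrt{1-u}}.
$$

Then $\int_t^1g(u)(u-t)^{-1/2}du=0$ for all $t\in[-1,0]$. For $x\in(-1,0)$, multiply by $(t-x)^{-1/2}$ and integrate over $t\in(x,0)$, as in Abel's inversion. Fubini's theorem gives

$$
\pi\int_x^0g(u)\,du+\int_0^1g(u)\left(\pi-2\arctan\sqrt{\frac{u}{-x}}\right)du=0.
$$

The second term is continuously differentiable in $x\in(-1,0)$. Thus $g$ agrees a.e. on $(-1,0)$ with a continuous function, and so does $\mathbf 1\{K<0\}$. A continuous function with values in $\{0,1\}$ on an interval is constant. By symmetry, $K$ does not change sign. ∎

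**Proof of Corollaries 1 and 2.** If $K$ has one sign, every $A_p(\eta)$ is definite. The converse in Corollary 1 follows from Theorems 2.1(i) and 2.2.

For Corollary 2, take a nonzero null polynomial at a singular point supplied by Theorem 2.1(i). It has at least $p+1-s$ distinct real zeros. By Descartes' rule, a polynomial with $j$ nonzero coefficients has at most $2j-1$ distinct real zeros. Hence $j\ge(p+2-s)/2$, and Lemma 3.2 applies to each corresponding order. ∎

**Proof of Theorem 2.3.** Write $K(u)=(1-u)^\alpha R(u)$ on $[-1,1]$, where $R$ is a polynomial with $R(1)\ne0$. Then (A2) holds with $\Pi=R$ and $s=\deg R$. Also $R(0)\ne0$, since an even polynomial cannot have a simple zero at the origin.

Put $L=p+1$, and let $J_j$ be the Jacobi polynomial $P_j^{(\alpha,0)}$. We use the following facts from Szegő (1975, Theorems 8.9.1, 8.21.7 and 8.21.8, and formula (4.21.7)).

- The zeros of $J_L$ are $\cos\{(j\pi+O(1))/L\}$, uniformly in $1\le j\le L$.
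- For fixed $j$, $J_{L+j}(\xi)/J_L(\xi)\to\zeta(\xi)^j$ locally uniformly off $[-1,1]$. Here $\zeta(\xi)=\xi+\sqrt{\xi^2-1}$ is the conformal map onto $\{|\zeta|>1\}$.
- For fixed $j$ and $r$, uniformly on compact subsets of $(0,\pi)$,

$$
L^{1/2-r}J^{(r)}_{L+j}(\cos\theta)=\frac{\Lambda(\theta)}{\sin^r\theta}\cos\left\{(L+j)\theta+\beta(\theta)-\frac{r\pi}2\right\}+O(L^{-1}), \tag{3.6}
$$

where $\Lambda>0$ and $\beta$ are continuous and do not depend on $j$ or $r$.

*Step 1: the count.* Let $x_i,\lambda_i$ be the $L$-point Gauss rule for $(1-u)^\alpha$ on $[-\eta,1]$. The form $\sum_i\lambda_iR(x_i)q(x_i)r(x_i)$ agrees with $B_\eta(q,r)$ when $\deg q\le p-s$. The two forms therefore differ by rank at most $s$. The index of the first is the number of nodes in $\{R<0\}$. The location of the nodes gives

$$
\kappa_p(\eta)=pF(\eta)+O(1)\qquad\text{uniformly in }\eta\in[0,1]. \tag{3.7}
$$

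Lemma 3.1 now yields (2.4).

Call a singular point *exceptional* if it has a nonzero null polynomial with $q^{(d)}(0)=0$. Every other singular point has multiplicity one and is a pole for the order $d$. We must show that there are $o(p)$ exceptional points.

It suffices to do so on each compact interval $I\subset(0,1)$ on which $K(-\eta)\ne0$. Indeed, $F$ is continuous and piecewise monotone. Hence $[0,1]$ is covered by finitely many such intervals together with finitely many intervals carrying arbitrarily little variation of $F$. Theorem 2.2 bounds the count on the latter.

*Step 2: equations at exceptional points.* Let $u_0=0$, and let $u_1,\dots,u_l$ be the zeros of $R$ in $(-\eta,1)$. They are the same for all $\eta\in I$, and $l\ge1$. Put

$$
\xi_\eta(u)=\frac{2u+\eta-1}{1+\eta},\qquad
\theta_k(\eta)=\arccos\xi_\eta(u_k),\qquad
\boldsymbol\theta=(\theta_0,\dots,\theta_l).
$$

If $q\neq0$ is a null polynomial, then $Rq$ is orthogonal to $\mathcal P_p$ for the weight $(1-u)^\alpha$ on $[-\eta,1]$. After rescaling $q$,

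$$
R(u)q(u)=\sum_{j=0}^{s-1}c_jJ_{L+j}(\xi_\eta(u)),\qquad|c|=1. \tag{3.8}
$$

Take exceptional points $\eta_p\in I$ along a sequence $p\to\infty$, with their polynomials $q$. Pass to a subsequence on which $\eta_p\to\eta$, the vectors $c$ converge, and $L\boldsymbol\theta(\eta_p)\to\varphi$ in the torus $\mathbb T^{l+1}=(\mathbb R/2\pi\mathbb Z)^{l+1}$. Let $C(z)=\sum_jc_jz^j\ne0$ have the limiting coefficients.

The other $s-l$ zeros $v$ of $R$, counted with multiplicity, lie in $\mathbb C\setminus[-\eta,1]$. Divide (3.8) by $J_L(\xi_{\eta_p}(u))$ and pass to the limit near each $v$. We find that $C(\zeta(\xi_\eta(u)))$ vanishes at $v$ to at least the same order as $R$. Therefore

$$
C(z)=D(z)\prod_v\{z-\zeta(\xi_\eta(v))\},
$$

where $D$ is real, nonzero and of degree at most $l-1$. The product has no zero on the unit circle.

Now apply (3.6) to the equations $(Rq)(u_k)=0$ for $k\ge1$. For $k=0$, apply Leibniz's rule to $q=(Rq)/R$. The condition $q^{(d)}(0)=0$ then gives $(Rq)^{(d)}(0)=O(L^{d-3/2})$, and we use (3.6) with $r=d$. In the limit,

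$$
\operatorname{Re}\left[\psi_k(\eta)\,e^{i\varphi_k}D(e^{i\theta_k(\eta)})\right]=0,\qquad k=0,\dots,l. \tag{3.9}
$$

Here the $\psi_k$ are continuous nonvanishing functions on $I$ that depend only on $K$ and $d$.

*Step 3: a null set.* Let $\Gamma$ consist of the pairs $(\eta,\varphi)\in I\times\mathbb T^{l+1}$ such that $\varphi+\tau\boldsymbol\theta'(\eta)$ satisfies (3.9) for some $\tau\in[-1,1]$ and some $D\in\mathcal P_{l-1}$ with unit coefficient vector. This set is compact. We show that it has measure zero.

Fix $\eta$ and a set $S\subset\{0,\dots,l\}$. Consider those $D$ that vanish at $e^{i\theta_k}$ exactly for $k\in S$. The points $e^{\pm i\theta_k}$ are distinct and nonreal, so these $D$, if there are any, form a manifold of dimension $l-1-2|S|$.

For $k\notin S$, equation (3.9) determines the $k$th phase modulo $\pi$, locally as a smooth function of $D$. The remaining $|S|$ phases and $\tau$ are free. The section of $\Gamma$ at $\eta$ is thus covered by countably many smooth images of manifolds of dimension at most $l$. It is therefore null in $\mathbb T^{l+1}$, and so $\Gamma$ is null.

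*Step 4: equidistribution.* The derivatives

$$
\theta_k'(\eta)=-\frac1{1+\eta}\sqrt{\frac{1-u_k}{u_k+\eta}}
$$

are linearly independent on $I$, because the functions $(u_k+\eta)^{-1/2}$ have different singularities. For each nonzero $\mathbf j\in\mathbb Z^{l+1}$, the function $\mathbf j\cdot\boldsymbol\theta$ is therefore analytic and nonconstant. The Riemann–Lebesgue lemma gives

$$
\int_Ig(\eta)\,e^{iL\,\mathbf j\cdot\boldsymbol\theta(\eta)}\,d\eta\to0
$$

for every continuous $g$. Hence the image of Lebesgue measure on $I$ under $\eta\mapsto(\eta,L\boldsymbol\theta(\eta))$ converges weakly to the product of Lebesgue measure and normalized Haar measure.

Let $H_p$ be the set of $\eta\in I$ within $1/L$ of an exceptional point of $I$. For $|\tau|\le1$,

$$
L\boldsymbol\theta(\eta+\tau/L)=L\boldsymbol\theta(\eta)+\tau\boldsymbol\theta'(\eta)+O(1/L).
$$

By Step 2 and compactness, the distance from $(\eta,L\boldsymbol\theta(\eta))$ to $\Gamma$ tends to zero uniformly over $\eta\in H_p$. Since $\Gamma$ is compact and null, weak convergence gives $|H_p|\to0$.

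Partition $I$ into intervals with lengths between $1/(2L)$ and $1/L$. Those containing an exceptional point lie in $H_p$, so there are at most $2L|H_p|=o(p)$ of them. The function $F$ is Lipschitz on $I$, being an affine combination of the $\theta_k$. By (3.7) and Lemma 3.1, each interval contains $O(1)$ singular points, counted with multiplicity. So there are $o(p)$ exceptional points.

Finally, $V>0$ by Theorem 2.2. There is thus a pole for the order $d$ for every large $p$, and Lemma 3.2 completes the proof. ∎

## 4. Conclusion

The freedom to use signed kernels in Horng's estimator is limited at the boundary. Among symmetric kernels with finite moments and finitely many sign changes, a given absolute value admits a sign-changing version that works in every degree exactly when its half-line moment problem is indeterminate. For the usual higher-order polynomial kernels, the estimator of each fixed derivative has $(V+o(1))p$ poles at each boundary. Under (A4), its MISE is then infinite for all large $p$.

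The degree from which failure is guaranteed depends on $K$, and we have not made it explicit. Our results do not cover kernels that violate both (A2) and (A3). The count of poles for a prescribed derivative order is proved only for polynomial kernels.

## References

Akhiezer, N. I. (1965). *The Classical Moment Problem.* Edinburgh: Oliver and Boyd.

Breimesser, S. V. & Pearson, D. B. (2000). Asymptotic value distribution for solutions of the Schrödinger equation. *Mathematical Physics, Analysis and Geometry* 3, 385–403.

Carmona, R. (1983). One-dimensional Schrödinger operators with random or deterministic potentials: new spectral types. *Journal of Functional Analysis* 51, 229–258.

Chihara, T. S. (1968). On indeterminate Hamburger moment problems. *Pacific Journal of Mathematics* 27, 475–484.

de Branges, L. (1968). *Hilbert Spaces of Entire Functions.* Englewood Cliffs: Prentice-Hall.

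Fan, J. & Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications.* London: Chapman and Hall.

Gasser, T. & Müller, H. G. (1979). Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation*, 23–68. Heidelberg: Springer-Verlag.

Gasser, T., Müller, H. G. & Mammitzsch, V. (1985). Kernels for nonparametric curve estimation. *Journal of the Royal Statistical Society, Series B* 47, 238–252.

Grenander, U. & Szegő, G. (1958). *Toeplitz Forms and Their Applications.* Berkeley: University of California Press.

Horng, W.-J. (2004). Kernel estimates of the derivative of regression curves. *Journal of National Hsinchu Teachers College* 18, 259–274.

Jones, M. C. (1993). Simple boundary correction for kernel density estimation. *Statistics and Computing* 3, 135–146.

Mack, Y. P. & Müller, H. G. (1989). Derivative estimation in nonparametric regression with random predictor variable. *Sankhyā, Series A* 51, 59–72.

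Remling, C. (2011). The absolutely continuous spectrum of Jacobi matrices. *Annals of Mathematics* 174, 125–171.

Ruppert, D. & Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Annals of Statistics* 22, 1346–1370.

Seifert, B. & Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. *Journal of the American Statistical Association* 91, 267–275.

Sidorenko, A. & Riedel, K. S. (1993). Optimal boundary kernels and weightings for local polynomial regression. arXiv:1803.06044.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Providence: American Mathematical Society.

Tyrtyshnikov, E. E. & Zamarashkin, N. L. (1998). Spectra of multilevel Toeplitz matrices: advanced theory via simple matrix relationships. *Linear Algebra and Its Applications* 270, 15–27.

Yafaev, D. R. (2013). Criteria for Hankel operators to be sign-definite. arXiv:1303.4040.

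Young, E. H., Shah, R. D. & Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
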